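# Recalling Memorized Data from a Soft Prompt: Tight Bounds for Batched and Multi-Turn Queries in ReLU Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft prompt of length $\tilde O(\sqrt n)$ can store $n$ labels, but the construction of Wang and Lin spends $\tilde O(\sqrt n)$ generation steps on each token that it labels. We determine how much of this work can be shared between queries. We use their model: a constant-size Transformer with unmasked ReLU attention and exact real arithmetic, whose generated vectors are fed back without sampling. Suppose that a prompt of length $M$ stores a table of $n$ polynomially separated keys with labels in $[C]$, where $2\le C\le n$. We prove that answering $N$ keys that arrive in $R$ turns takes

$$\Theta\Big(N+\min\{R,M\}\cdot\frac{n\log C}{M\log n}\Big)$$

generation steps. One Transformer attains the upper bound for every table and every conversation. The lower bound holds in expectation over random keys, for all but an exponentially small fraction of tables, even if the weights are tuned as well. For $C=n$ and $M=\lceil\sqrt n\rceil$, a list of $M$ keys costs $\Theta(\sqrt n)$ steps when asked together and $\Theta(n)$ steps when asked one at a time. The construction superposes Reed–Solomon encodings of the requested parts of the prompt and extracts digits only once. We also show that emulating a deep network on all real inputs, the earlier method, cannot give such a saving.

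## 1 Introduction

Prompt tuning adapts a frozen Transformer by choosing a few input vectors [Lester et al., 2021]. Wang and Lin [2025] showed that these vectors can hold far more labels than they have coordinates: a constant-size Transformer recovers any of $n$ labels from a prompt of length $\tilde O(\sqrt n)$. The price is time. Their prompt describes a narrow ReLU network of depth $\tilde O(\sqrt n)$. The Transformer runs this network by the method of Nakada et al. [2025], which generates one token for each layer and each input token. Labelling $N$ tokens thus takes $\tilde O(N\sqrt n)$ steps. The same product of sequence length and depth appears in their theorem on sequence-to-sequence memorization.

**Per token or per batch?** There is a good reason to expect the factor $N$ to be necessary. Different labels lie deep in the expansions of different real numbers, and a generation step passes only a constant number of reals to the next step. It seems that each of these numbers must be unpacked separately. Can one unpacking serve $N$ arbitrary keys?

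**Together or one at a time?** In a conversation, everything generated for earlier questions stays in the context. After many turns, this material may be far longer than the computation needed for one answer. Does it make later questions cheaper?

Put

$$B:=\frac{n\log C}{M\log n}.$$

This is the number of $(\log n)$-bit words of label information per prompt token.

**Main Contributions** In the model of Section 2, we prove the following.

- For polynomially separated keys and $2\le C\le n$, one Transformer answers any $N$ keys in $R$ turns in $O(N+\min\{R,M\}B)$ steps (Theorem 3.1). A batch therefore costs as much as one key, up to a constant factor, plus $O(1)$ steps per label. At $M=\lceil\sqrt n\rceil$, this improves $\tilde O(N\sqrt n)$ to $O(N+\sqrt n)$.
- This bound is optimal up to a constant factor for all $M$, $N$ and $R$ (Theorem 4.1). For most tables, a constant fraction of the keys still need $\Omega(B)$ steps after any conversation of up to $\varepsilon MB$ tokens (Lemma 4.1).
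- Emulating a depth-$J$ network on all of $[0,1]^N$ can require $\Omega(NJ/\log(M+N+J))$ steps (Proposition 4.1). So the emulation theorem behind the earlier bound is optimal up to a logarithm, and the improvement has to use the finiteness of the vocabulary.

### 1.1 Related Works

**Memorization by Networks and Prompts** Vardi et al. [2022] memorize $n$ separated points with $\tilde O(\sqrt n)$ parameters by extracting bits from large weights. Kajitsuka and Sato [2025] extend this to Transformers, and Yang and Yang [2026] study the trade-off between width and depth. Meyer et al. [2025, 2026] bound how much a prompt can store and how many sequences it can produce. Yang et al. [2026] give nearly tight VC bounds for hard-attention Transformers, and sample bounds for chain-of-thought learning. These works measure capacity. To our knowledge, the joint cost of several queries to one prompt has not been determined before.

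**Sharing Work Between Queries** Uhlig [1974] showed that many copies of a hard Boolean function can cost about as much as one. Batch codes [Ishai et al., 2004] amortize access to stored data. The ideas closest to our encoding come from private information retrieval. Gentry and Ramzan [2005] and Groth et al. [2010] pack a database by Chinese remaindering, and Jia et al. [2019] align unwanted symbols so that the wanted ones can be solved for. We also use Kronecker substitution, the decoding formula of Forney [1965], and the baby-step giant-step method of Shanks [1971]. Compiling a small language into attention layers follows Weiss et al. [2021].

**Algebraic Lower Bounds** We combine the auxiliary variables of Ben-Or [1983] with the reduction from sign patterns to connected components used by Warren [1968] and Karpinski and Macintyre [1997]. The usual layer-by-layer count [Bartlett et al., 1998] charges every earlier step to every parameter, so it says nothing once the context is longer than $B$. Our count charges the context only once.

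## 2 Preliminaries

### 2.1 Transformers

Let $\sigma(z)=\max\{z,0\}$, applied entrywise. As in Wang and Lin [2025], the layers act on $X\in\mathbb R^{D\times\ell}$ by

$$\mathcal F_{SA}(X)=X+\sum_{i=1}^H W_V^{(i)}X\,\sigma\big[(W_K^{(i)}X)^\top W_Q^{(i)}X\big],\qquad \mathcal F_{FF}(X)=X+W_2\,\sigma(W_1X).$$

A Transformer consists of a composition $g$ of $L$ pairs of such layers and two affine maps $\mathcal E_{in}$ and $\mathcal E_{out}$. A key $x\in[0,1]^d$ at position $t$ is embedded as $\mathcal E_{in}(x,t)\in\mathbb R^D$. Their data tokens carry the position in the same way. The *architecture* consists of $D$, $H$, $L$ and the hidden width.

### 2.2 Autoregressive Generation

A generation step appends the last column $v$ of $g(X)$ to $X$. Its *output* is $\mathcal E_{out}(v)\in\mathbb R$. Its *rounded output* is the number of $i\in[C]$ with $\mathcal E_{out}(v)>i-\frac12$.

**Definition 2.1** (Conversation). The sequence starts as a prompt $P\in\mathbb R^{D\times M}$. In turn $r\in[R]$, we append $N_r\ge1$ embedded keys. The Transformer then generates at least $N_r$ tokens, until a *stopping rule* ends the turn. The last $N_r$ rounded outputs form the answer. We write $N=\sum_rN_r$, and $K$ for the total number of generated tokens.

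A stopping rule is any function of the keys so far, the lengths of the earlier turns, and the rounded outputs of the current turn. It may not depend on the stored labels. Stopping at a fixed step, as Wang and Lin do, is a special case.

### 2.3 Prompt Tuning

A *table* is a map $y:\mathcal V\to[C]$, where $\mathcal V\subset[0,1]^d$ is a set of $n$ keys.

**Definition 2.2** (Recall). A prompt *recalls* $y$ if, in every conversation with keys from $\mathcal V$, every turn ends and its answer lists the labels of its keys in order.

The prompt is chosen before the conversation. In particular, one prompt must serve all $n^N$ batches of size $N$.

## 3 Prompt Tuning Transformers for Batched Recall

**Assumption 3.1.** We have $2\le C\le n$, and distinct keys are at Euclidean distance at least $n^{-\kappa}$. The numbers $d$ and $\kappa$ are constants.

**Theorem 3.1.** *Fix $d$ and $\kappa$. There are a Transformer and a constant $c$ with the following property. For every $M\ge1$ and every table satisfying Assumption 3.1, some prompt of length $M$ recalls the table, and every conversation satisfies*

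$$K\le c\,\big(N+\min\{R,M\}\,B\big).$$

*In each turn, the outputs are exactly $0$ until the answer begins and are exactly the labels afterwards. Turn $r$ stops at its $N_r$-th nonzero output.*

**Corollary 3.1.** *Under the same assumption, take $M=\lceil\sqrt n\rceil$. For each $N$ there is a number $K=O(N+\sqrt n)$ such that, on every input $(x_1,\dots,x_N)\in\mathcal V^N$, the last $N$ of the first $K$ outputs are $y(x_1),\dots,y(x_N)$.*

The proofs are in Appendix B. We first describe what one generation step can do. Let $h(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. On the integers, $h$ is the indicator of $0$.

**Definition 3.1** (Program). A program acts on finitely many real registers and a memory $\mu:\mathbb Z\to\mathbb R$ of finite support. *Expressions* are built from integer constants, registers, the current sequence length $\ell$, and one index variable $t$, using:

1. $u+v$, $u-v$, $uv$ and $\sigma(u)$;
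2. the memory read $\sum_a\mu(a)h(u-a)$, and the input read $\sum_jx_{j,i}h(u-j)$, where $x_{j,i}$ is coordinate $i$ of the key at position $j$, or $0$ if there is none;
3. $\operatorname{cnt}(u,v)=\sum_{j=1}^{\ell}[\sigma(u-jv+1)-\sigma(u-jv)]$;
4. $\sum_{t=1}^{\ell}u$, which binds $t$.

An *instruction* evaluates expressions in which $t$ is not free. It then simultaneously updates the registers, overwrites at most one memory cell, and emits one number. A *program* is a finite list of instructions. One register holds the number of the next instruction.

**Lemma 3.1.** *For every program there is a Transformer that executes one instruction per generation step and outputs the emitted number. A prompt of length $M$ can prescribe the initial values of all registers and of $5M$ memory cells, the other cells being zero. Appending keys changes neither the registers nor the memory.*

The next lemma is the main part of the construction.

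**Lemma 3.2** (Batched reading). *There is a fixed program with the following property. Let $s\ge4$, let $z[0],\dots,z[s-1]\in\{0,\dots,s-1\}$, and put $b=\lceil s/M\rceil$. Start from a prompt of length $M$ that sets suitable registers and at most $4M$ cells. After $O(b)$ setup instructions we have $\ell\ge\sqrt s$, and any list of $m$ entries of $z$ can be read in $O(m+b)$ instructions. Reads can be repeated arbitrarily often.*

**Remark 3.1.** Each prompt token stores a polynomial over $\mathbb F_p$, packed into one integer, whose values at $b$ nodes are $b$ entries of $z$. Every entry of $z$ has its own node. We multiply this integer by a packed geometric progression whose ratio is the node $\beta$ of a requested entry $\zeta$. The middle digits of the product are then $\zeta,\zeta\beta,\zeta\beta^2,\dots$ modulo $p$, and the other $b-1$ entries have disappeared from them. We add the products for all requests *before* extracting any digit. One extraction gives the moments $\sum_k\zeta_k\beta_k^r$, and these determine every $\zeta_k$.

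## 4 Limits of Shared Recall

The results of this section need no separation assumption. They hold with or without a causal mask, and their constants depend only on $d$ and the architecture.

A *context* specifies the keys and the number of generated tokens of each completed turn. It also specifies the keys of the current turn, with the first one left blank. Its *size* is the total number of keys and generated tokens, counting the blank.

**Lemma 4.1.** *There is $\varepsilon>0$ such that the following holds for every $\mathcal V$, every $2\le C\le n$, every $M\ge1$ and every stopping rule. All but a fraction $C^{-n/6}$ of the tables $y$ have this property: for all weights, all prompts of length $M$ and all contexts of size at most $\varepsilon MB$, at least $n/10$ keys $x$ fail to receive the label $y(x)$ within $\varepsilon B$ steps when placed in the blank.*

The size limit has the right order, since Lemma 3.2 unpacks the whole table in $O(MB)$ steps. Summing over turns gives the converse of Theorem 3.1.

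**Theorem 4.1.** *There is $c>0$ such that the following holds for every $\mathcal V$, every $2\le C\le n$, every $M\ge1$ and every stopping rule. For all but a fraction $C^{-n/6}$ of the tables $y$, if some weights and a prompt of length $M$ recall $y$, then for all turn sizes $N_1,\dots,N_R$ and independent uniform keys,*

$$\mathbb E\,K\ge c\,\big(N+\min\{R,M\}\,B\big).$$

Table 1 illustrates the two theorems.

Table 1: **Generation steps for $N$ keys.** The last column takes $C=n$ and $M=\lceil\sqrt n\rceil$. The middle column has $M=\tilde O(\sqrt n)$.

| Arrival of the keys | Wang and Lin [2025] | This paper |
|---|---|---|
| One turn | $\tilde O(N\sqrt n)$ | $\Theta(N+\sqrt n)$ |
| $N$ turns | not considered | $\Theta(N+\min\{N,\sqrt n\}\sqrt n)$ |

Nakada et al. [2025] emulate a depth-$J$ network on $N$ arbitrary real inputs in $O(NJ)$ steps. Lemma 3.1 of Wang and Lin builds on this. For that task, the factor $N$ is necessary.

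**Proposition 4.1.** *Let $d=1$ and $J\ge2$. Let $f$ be the $J$-fold iterate of $x\mapsto2\sigma(x)-4\sigma(x-\frac12)$, a ReLU network of width $2$ and depth $J$. Fix weights and a prompt of length $M$. Suppose that on every input in $[0,1]^N$, the last $N$ of the first $K$ outputs are within $\frac14$ of $f(x_1),\dots,f(x_N)$. Then*

$$K=\Omega\Big(\frac{NJ}{\log(M+N+J)}\Big).$$

The proofs are in Appendix C.

## 5 Conclusion

Apart from a constant number of steps per label, the cost of recalling a table from a prompt is set by the number of turns. Each turn costs order $B$ steps, however many keys it contains. This continues until the accumulated work is comparable to unpacking the whole table.

**Limitations:** The construction needs exact arithmetic and stores integers of $O(\lceil B\rceil\log n)$ bits. It uses unmasked attention, and we do not prove the same upper bound under a causal mask. The lower bounds do not cover softmax attention. Labels are attached to individual keys and do not depend on their neighbours. We prove that the prompts exist, and make no claim that training finds them.

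# Appendix

## A Construction of Prompts

**Token format.** Every token has the following coordinates:

- the constant $1$ and its position;
- $d$ key coordinates;
- one *increment* for each register;
- five pairs (address, value), with integer addresses;
- an output coordinate, which $\mathcal E_{out}$ reads;
- scratch coordinates, equal to zero on entry to $g$.

The value of a register is the sum of its increments over all tokens. The value $\mu(a)$ is the sum of the values of all pairs with address $a$. A data token has only its constant, position and key set. The first prompt token holds the initial register values, and the $5M$ pairs of the prompt hold the initial memory. Finitely many arrays can share the memory by interleaving addresses.

**Comparisons.** For integers $u,v$ we have $\mathbf 1[u\ge v]=\sigma(u-v+1)-\sigma(u-v)$. This provides branching. It also provides sums over any initial range of length at most $\ell$, by multiplying the summand by an indicator. Every expression has a finite value at every $t$, so terms outside the range vanish exactly.

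**Division.** Let $v\ge1$ be an integer. Let $u\ge0$ be either an integer or a real number at distance at least $1$ from $v\mathbb Z$. Then $u-jv\notin(-1,0)$ for every integer $j$, so

$$\operatorname{cnt}(u,v)=\min\{\ell,\lfloor u/v\rfloor\}.$$

Suppose that $u/v<\ell^c$ for a fixed $c$. Long division with divisors $v\ell^{c-1},\dots,v\ell,v$ then gives $\lfloor u/v\rfloor$ and the remainder as single expressions. The hypothesis on $u$ survives each subtraction of a multiple of $v$. Only the quotient has to be small, and $u$ and $v$ may depend on $t$.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

**Step 1: Evaluating expressions.** We show by induction that a fixed number of layers puts the value of any given expression, with index $t$, into a fresh scratch coordinate of token $t$, for all $t\le\ell$ at once. A sublayer that is not needed has zero weights.

Feed-forward layers compute $\sigma$ and linear combinations, since $u=\sigma(u)-\sigma(-u)$. An attention head adds

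$$\sum_{j\le\ell}v_j\,\sigma(\langle k_j,q_t\rangle)$$

to a scratch coordinate. Here $v_j$ and $k_j$ are any linear functions of token $j$, and $q_t$ is any linear function of token $t$.

The constant score $1$ gives sums over all tokens, and hence $\ell$ and the registers. The scores $u_t-\mathrm{address}_j+e$ with $e\in\{-1,0,1\}$ give a memory read, using three heads for each of the five pairs. Input reads use positions in place of addresses. The scores $u_t-jv_t+e$ with $e\in\{0,1\}$ give $\operatorname{cnt}$. All these scores are bilinear in the two tokens.

It remains to compute a product $u_tv_t$. Put $A=2\sum_j|u_j|$. Two heads with values $2|u_j|$ and scores $1$ and $t$ place $A$ and $At$ in token $t$. Then $A(t-j\pm\frac12)+u_t$ is a bilinear score. Since $|u_t|\le A/2$,

$$\sigma\big(A(t-j+\tfrac12)+u_t\big)-\sigma\big(A(t-j+\tfrac12)\big)=u_t\mathbf 1[j\le t],$$

$$\sigma\big(A(t-j-\tfrac12)+u_t\big)-\sigma\big(A(t-j-\tfrac12)\big)=u_t\mathbf 1[j<t].$$

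The difference of the two lines is $u_t\mathbf 1[j=t]$. Four heads with values $\pm v_j$ therefore give $u_tv_t$.

**Step 2: Producing the next token.** Evaluate the expressions of all instructions. Multiply those of instruction $i$ by $h(\mathrm{pc}-i)$, where $\mathrm{pc}$ is the number of the next instruction, and add over $i$. This selects the new register values, the address and value to be written, and the emitted number. Subtract the old register values and the old content of that cell to obtain increments.

A feed-forward layer of hidden width $2D$ can apply any linear map to a token. Let the last layer keep the constant, increase the position by one, install the increments, the written pair and the output, and clear all other coordinates. The last column is then a token in the format of Appendix A. Appending it executes the instruction. Data tokens have zero increments and values, so they leave the state unchanged. $\square$

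### B.2 Proof of Lemma 3.2

**Step 1: Encoding.** Choose a prime $p$ with $s<p\le2s$ and a primitive root $\gamma$ modulo $p$. The nodes $\gamma^a$, for $0\le a<s$, are distinct and nonzero modulo $p$. Put $Q=p^4$.

Assign address $a$ to bucket $\lfloor a/b\rfloor\in\{0,\dots,M-1\}$. For each bucket $j$, interpolation gives a polynomial $f_j(Y)=\sum_{i<b}f_{j,i}Y^i$ with coefficients in $\{0,\dots,p-1\}$ such that

$$f_j(\gamma^a)\equiv z[a]\pmod p\qquad\text{for every }a\text{ in bucket }j.$$

The prompt stores the $M$ integers

$$F_j=\sum_{i<b}f_{j,i}\,Q^{\,b-1-i}.$$

It also puts $s,b,p,\gamma,Q,M$ and $\rho=\lceil\sqrt p\rceil$ in registers.

**Step 2: Setup.** We use three tables, defined for $0\le i<\rho$ by

$$\mathsf{Lo}[i]=\gamma^i\bmod p,\qquad\mathsf{Hi}[i]=\gamma^{i\rho}\bmod p,\qquad\mathsf{Ind}[\gamma^i\bmod p]=i+1.$$

The other entries of $\mathsf{Ind}$ are zero. If $\rho\le M$, the prompt stores these tables. Otherwise the program idles for $\rho$ steps and then computes them in $O(\rho)$ steps. In this case $\rho<\rho^2/M=O(b)$.

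The program also tabulates $Q^0,\dots,Q^{3b}$. From then on, $\ell\ge\max\{\rho,3b\}$. Every quotient in this proof is at most $p^4<\ell^9$, so Appendix A applies to all divisions.

**Step 3: Powers and inverses.** For an integer $0\le e\le p^4$, put $e'=e\bmod(p-1)$. Then

$$\gamma^e\equiv\mathsf{Hi}[\lfloor e'/\rho\rfloor]\cdot\mathsf{Lo}[e'\bmod\rho]\pmod p.$$

This is a single expression, so it can be used inside a sum with $e$ depending on $t$. Negative powers use $\gamma^{-e}\equiv\gamma^{(p-2)e}$.

To invert a nonzero residue $\beta$, write $\beta\equiv\gamma^e$ with $0\le e\le p-2$. For $0\le i<\rho$, let $I_i=\mathsf{Ind}[\beta\gamma^{-i\rho}\bmod p]$. Exactly one $i$ satisfies both $I_i\ge1$ and $i\rho+I_i-1\le p-2$, namely $i=\lfloor e/\rho\rfloor$. For that $i$ we have $i\rho+I_i-1=e$. One sum over $i$ therefore finds $e$, and we obtain $\beta^{-1}\equiv\gamma^{-e}$ in $O(1)$ instructions.

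**Step 4: Superposing the requests.** First consider $m\le b$ distinct addresses $a_1,\dots,a_m$. Write $j_k=\lfloor a_k/b\rfloor$, $\beta_k=\gamma^{a_k}\bmod p$ and $\zeta_k=z[a_k]$. Compute

$$U_k=\sum_{i=0}^{2b-2}(\gamma^{a_ki}\bmod p)\,Q^i,\qquad Z=\sum_{k=1}^mF_{j_k}U_k.$$

Each $U_k$ is one sum, so this takes $O(m)$ instructions.

Expanding the products gives $Z=\sum_{e=0}^{3b-3}Z_eQ^e$. Each $Z_e$ is a sum of at most $mb$ products of two integers in $[0,p)$. Hence $0\le Z_e<b^2p^2<Q$, and the $Z_e$ are the base-$Q$ digits of $Z$. Extract them from the top in $O(b)$ instructions. Each quotient is smaller than $Q$.

Let $0\le r<m$ and $e=b-1+r$. The coefficient $f_{j_k,i}$ contributes to $Z_e$ through the term of $U_k$ with exponent $r+i$. This exponent lies in $[0,2b-2]$ for every $i<b$. Therefore

$$Z_{b-1+r}\equiv\sum_{k}\sum_{i<b}f_{j_k,i}\,\beta_k^{\,r+i}\equiv\sum_k\zeta_k\beta_k^{\,r}=:S_r\pmod p.\tag{B.1}$$

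**Step 5: Separating the answers.** All calculations in this step are in $\mathbb F_p$. Compute $S_r^*=\sum_k\beta_k^r$ for $0\le r\le m$, using one sum for each $r$. Let

$$\Lambda(Y)=\prod_k(1-\beta_kY)=\sum_r\Lambda_rY^r.$$

We have $\Lambda_0=1$, and Newton's identities give

$$r\Lambda_r=-\sum_{i=1}^rS_i^*\Lambda_{r-i}\qquad(1\le r\le m<p).$$

So each coefficient costs one sum and one inversion. Now define

$$\Phi(Y)=\sum_k\zeta_k\prod_{k'\ne k}(1-\beta_{k'}Y),\qquad\Phi^*(Y)=\sum_k\prod_{k'\ne k}(1-\beta_{k'}Y).$$

Both have degree less than $m$. Expanding $1/(1-\beta_kY)$ as a power series shows that their coefficients are

$$\Phi_r=\sum_{i\le r}\Lambda_iS_{r-i},\qquad\Phi_r^*=\sum_{i\le r}\Lambda_iS^*_{r-i}\qquad(0\le r<m).$$

By (B.1), each of these is one sum of known numbers.

At $Y=\beta_k^{-1}$, only the $k$-th term of $\Phi$ and of $\Phi^*$ survives. Its product is nonzero because the nodes are distinct. Thus

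$$\zeta_k=\Phi(\beta_k^{-1})\big/\Phi^*(\beta_k^{-1}).$$

By Step 3, this takes two sums and one inversion for each $k$. Since $0\le\zeta_k<p$, the residue is the entry itself. Steps 4 and 5 use $O(b)$ instructions in total.

**Step 6: General lists.** Cut the list into $\lceil m/b\rceil$ groups of at most $b$ addresses. Within a group, drop any address that equals an earlier one, which takes one sum per address. Apply Steps 4 and 5, and write each result to $\mathsf{Val}[a_k]$. The total cost is $O(m+b)$, and the stored integers and tables are unchanged. $\square$

### B.3 Proof of Theorem 3.1 and Corollary 3.1

**Step 1: From keys to integers.** Put $G=\lceil\sqrt d\,n^\kappa\rceil$ and $v=4nd$. Choose $\xi\in[0,1)$ so that all $nd$ numbers $Gx_i+\xi$, for $x\in\mathcal V$ and $i\in[d]$, are at distance at least $1/v$ from $\mathbb Z$. The excluded values of $\xi$ have measure at most $2nd/v=\frac12$, so this is possible.

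Two distinct keys differ by at least $1/G$ in some coordinate. Hence

$$\operatorname{id}(x)=\sum_{i=1}^d\lfloor Gx_i+\xi\rfloor\,(G+1)^{i-1}$$

is injective on $\mathcal V$, with values below $U=(G+1)^d=n^{O(1)}$. Each floor is the integer quotient of $v(Gx_i+\xi)$ by $v$, and this numerator satisfies the distance condition of Appendix A.

**Step 2: From the table to an array.** Let $\lambda=\lceil\frac12\log_2n\rceil$, and let the word length $w$ be a sufficiently large constant multiple of $\lambda$. Apply Lemma D.1 to the identifiers. After the hash description, store the labels in hash order, using $\lceil\log_2C\rceil$ bits each. This string has $O(n\log C)$ bits. A fixed word-RAM program finds $y(x)$ from $\operatorname{id}(x)$ in $O(1)$ operations on it.

Cut the string into blocks of $\lambda$ bits to form an array $z$ of length $s$. Pad with zeros so that $s\ge\max\{4,2^\lambda,(w+1)^2\}$. We still have $s=O(n\log C/\log n)$. Apply Lemma 3.2 to $z$, and note that $b=O(1+B)$. After the setup, $\ell\ge\sqrt s\ge\max\{n^{1/4},w+1\}$, so divisions with quotient $n^{O(1)}$ are available.

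We also need the table $2^0,\dots,2^w$. If $w+1\le M$, it goes in the remaining $M$ cells of the prompt. Otherwise the program computes it in $O(w)$ steps, and $w+1<(w+1)^2/M\le b$. The remaining scalar parameters go in registers.

Word arithmetic and shifts are now expressions. So are the bitwise operations, because negation is $2^w-1-u$ and

$$u\wedge u'=\sum_{i<w}2^i\,\big(\lfloor u/2^i\rfloor\bmod2\big)\big(\lfloor u'/2^i\rfloor\bmod2\big).$$

Each word consists of $O(1)$ entries of $z$. Thus a fixed procedure computes $y(x)$ with $O(1)$ instructions and $O(1)$ adaptive reads of $z$.

**Step 3: One turn.** The program keeps the position at which the previous turn ended, initially $M$. At the start of a turn, this number and $\ell$ locate the $N_r$ new keys. The first turn also performs the setup.

Run one copy of the procedure for each key, in a private block of memory determined by the key's position. Advance every copy to its next read of $z$, serve all these reads by one call of Lemma 3.2, and repeat. There are $O(1)$ rounds, so the turn costs $O(N_r+b)$ instructions.

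All these instructions emit $0$. A final one-instruction loop emits the labels in order and records $\ell+1$ as the end of the turn. In the first turn, let the program idle so that this loop starts at step $c'(N_1+b)$, for a sufficiently large integer constant $c'$.

**Step 4: Combining the turns.** At the start of turn $M$, read all $s$ entries of $z$ into $\mathsf{Val}$. This costs $O(s+b)=O(Mb)$. From then on, serve every read directly from $\mathsf{Val}$, so that turn $r$ costs $O(N_r)$ further steps.

The total is $O(N+\min\{R,M\}b)$. Since $b=O(1+B)$ and $R\le N$, this is $O(N+\min\{R,M\}B)$. The program depends only on $d$ and $\kappa$, so Lemma 3.1 gives the theorem.

For the corollary, $B\le n/M\le\sqrt n$, and the length of the first turn does not depend on which keys it contains. $\square$

## C Proofs of Section 4

We use the following observation. One evaluation of $g$ on $\ell$ tokens is a ReLU circuit in the sense of Lemma D.3, whose variables may include both tokens and weights. It has $2L$ layers and $O(\ell^2)$ gates, namely the attention weights and the hidden units. Its degree is bounded in terms of $L$. A causal mask only removes gates.

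Now make each generated token a vector of new variables, and require it to equal the last column of $g$ applied to the preceding tokens. Any number of generation steps then run side by side in one circuit, which still has $2L$ layers.

### C.1 Proof of Lemma 4.1

Let $0<\varepsilon\le1$ be fixed below, and put

$$K_{\rm old}=\lfloor\varepsilon MB\rfloor,\qquad K_{\rm new}=\lfloor\varepsilon B\rfloor.$$

The claim is trivial if $K_{\rm new}=0$. Otherwise $M$, $K_{\rm old}$ and $MK_{\rm new}$ are all at most $MB\le n$. Collect the prompt and all weights in a vector $\theta\in\mathbb R^\nu$, where $\nu=O(M)$.

**Step 1: Level sets for one context.** Fix a context of size at most $K_{\rm old}$. For $x\in\mathcal V$ and $t\le K_{\rm new}$, let $o_{x,t}(\theta)$ be the $t$-th output of the current turn when $x$ fills the blank, with generation continued regardless of the stopping rule. This function is a composition of polynomials and ReLUs, so it is locally Lipschitz. Consider the $nK_{\rm new}C\le n^3$ functions

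$$\psi_{x,t,i}=o_{x,t}-i+\tfrac12,\qquad i\in[C].$$

The pattern recording which of them are positive determines all the rounded outputs.

Prescribe the values of at most $\nu$ of these functions. They involve at most $\nu$ keys. Introduce variables for $\theta$, for the generated tokens of the context, and for $K_{\rm new}$ further tokens for each of these keys. The generated tokens of the context precede the blank, so *one copy of them serves all keys*. The number of variables is at most

$$\nu+DK_{\rm old}+D\nu K_{\rm new}=O(K_{\rm old}+MK_{\rm new}).$$

The generation equations and the prescribed values form a system with $O(n^3)$ gates and conditions. The level set is the projection of its solution set to $\theta$. By Lemma D.3, the level set has at most $n^{O(K_{\rm old}+MK_{\rm new})}$ connected components.

**Step 2: Counting behaviours.** By Lemma D.4, each context has at most $n^{O(K_{\rm old}+MK_{\rm new})}$ patterns. A context is a word of length at most $K_{\rm old}$ over $\mathcal V\cup\{\text{generated},\text{blank}\}$, so there are at most $(n+3)^{K_{\rm old}}$ contexts.

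The number of pairs (context, pattern) is therefore at most $n^{c_1(K_{\rm old}+MK_{\rm new})}$, for a constant $c_1\ge1$. Take $\varepsilon=1/(8c_1)$. The number of pairs is then at most

$$n^{MB/4}=C^{n/4}.$$

**Step 3: Counting tables.** Given the stopping rule, a pair determines for each $x$ whether the turn ends within $K_{\rm new}$ steps, and if so which label $x$ receives. It thus determines a vector of $n$ guesses, some of which may be missing.

A table that violates the lemma differs from one of these vectors in fewer than $n/10$ places, counting a missing guess as a difference. The binary entropy of $\frac1{10}$ is less than $0.47$. So each vector accounts for at most

$$\sum_{i\le n/10}\binom niC^i\le2^{0.47n}C^{n/10}\le C^{0.57n}$$

tables. At most $C^{0.82n}\le C^{5n/6}$ of the $C^n$ tables violate the lemma. $\square$

### C.2 Proof of Theorem 4.1

Let $y$ have the property in Lemma 4.1, and fix weights and a prompt that recall $y$. We always have $K\ge N$. Put $R'=\min\{R,M\}$.

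For $r\le R'$, let $I_r$ indicate that the context of turn $r$ has size greater than $\varepsilon MB$, or that turn $r$ takes more than $\varepsilon B$ steps. The first key of turn $r$ is uniform and independent of that context. All answers are correct, so Lemma 4.1 gives $\mathbb E\,I_r\ge\frac1{10}$.

If one of these contexts has size greater than $\varepsilon MB$, then $2K\ge K+N>\varepsilon MB\ge\varepsilon R'B$. Otherwise $K\ge\varepsilon B\sum_rI_r$. In both cases,

$$K\ge\frac{\varepsilon B}{2}\sum_{r\le R'}I_r.$$

Hence $\mathbb E\,K\ge\max\{N,\ \varepsilon R'B/20\}$, which proves the theorem. $\square$

### C.3 Proof of Proposition 4.1

Let $\mathcal A$ be the set of inputs in $(0,1)^N$ on which all $N$ designated outputs exceed $\frac12$. On $[0,1]$, the function $f$ equals $1$ at odd multiples of $2^{-J}$ and $0$ at even multiples. So $\mathcal A$ contains the $2^{(J-1)N}$ points whose coordinates are all odd multiples. It avoids every hyperplane on which some coordinate is an even multiple. Thus $\mathcal A$ has at least $2^{(J-1)N}$ components.

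Take the input and the generated tokens as variables. Since $K\ge N$, there are $O(K)$ variables and $(M+K)^{O(1)}$ gates and conditions. Lemma D.3 and projection give

$$(J-1)N=O\big(K\log(M+K)\big).$$

If $K\ge NJ$, there is nothing to prove. Otherwise $\log(M+K)=O(\log(M+N+J))$, and the claim follows. $\square$

## D Supporting Lemmas

**Lemma D.1** ([Schmidt and Siegel, 1990; Hagerup and Tholey, 2001]). *Consider a word RAM with words of $w=\Theta(\log U)$ bits and unit-cost addition, subtraction, multiplication, integer division, comparisons, shifts and bitwise Boolean operations. There is a fixed program with the following property. For every $n$-element set $S\subseteq\{0,\dots,U-1\}$, there is a description of $O(n+w)$ bits from which the program evaluates a bijection $S\to\{0,\dots,n-1\}$ in $O(1)$ operations.*

**Lemma D.2** ([Basu et al., 2005]). *Take $q\ge1$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables, and partition $\mathbb R^k$ according to their signs in $\{-,0,+\}$. The total number of connected components of all parts is at most*

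$$\sum_{j=0}^k\binom qj4^j\Delta(2\Delta-1)^{k-1}\le(10q\Delta)^k.$$

A *ReLU circuit* of degree $\Delta$ has its gates arranged in layers. Each gate applies $\sigma$ to a polynomial of degree at most $\Delta$ in the variables and the gates of earlier layers.

**Lemma D.3.** *Consider a ReLU circuit of degree $\Delta$ with $k$ variables, $\Gamma$ layers and at most $q$ gates. Impose at most $q$ conditions of the form $\varphi=0$ or $\varphi>0$, where each $\varphi$ is a polynomial of degree at most $\Delta$ in the variables and gates. The solution set has at most $(2q)^{ck}$ connected components, where $c$ depends only on $\Gamma$ and $\Delta$.*

*Proof.* Fix the signs of the gate arguments in the first $i$ layers. The arguments in layer $i+1$ then become polynomials in the variables of degree at most $\Delta^{i+1}$. Applying Lemma D.2 once per layer shows that at most $(10q\Delta^\Gamma)^{k\Gamma}$ sign assignments to all gate arguments occur.

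Fix one such assignment. By induction on the layers, a point produces it exactly when the resulting polynomials have the assigned signs. The solutions with this assignment therefore form one part of the sign partition of at most $2q$ polynomials of degree at most $\Delta^{\Gamma+1}$. This part has at most $(20q\Delta^{\Gamma+1})^k$ components. Summing over the assignments proves the lemma. $\square$

The last lemma is a version of a standard argument [Warren, 1968; Karpinski and Macintyre, 1997]. We include a proof because our functions are not smooth.

**Lemma D.4.** *Let $\psi_1,\dots,\psi_m:\mathbb R^\nu\to\mathbb R$ be locally Lipschitz. Suppose that every set $\{\theta:\psi_i(\theta)=\tau_i\text{ for all }i\in I\}$, with $|I|\le\nu$ and real $\tau_i$, has at most $\mathcal N$ connected components. Then $(\mathbf 1[\psi_i(\theta)>0])_{i\le m}$ takes at most $(2m+1)^\nu\mathcal N$ values.*

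*Proof.* Choose one witness for each pattern that occurs. Choose $\eta>0$ so that every positive value of a $\psi_i$ at a witness exceeds $2\eta$.

A locally Lipschitz image of $\mathbb R^\nu$ in $\mathbb R^{\nu+1}$ has measure zero. We can therefore choose $\tau_i^0\in(0,\eta)$ and $\tau_i^1\in(\eta,2\eta)$ so that no $\nu+1$ equations of the form $\psi_i=\tau_i^0$ or $\psi_i=\tau_i^1$, with distinct indices $i$, have a common solution.

For a pattern $e\in\{0,1\}^m$ that occurs, let

$$\mathcal A_e=\{\theta:\ \psi_i(\theta)\le\tau_i^0\text{ if }e_i=0,\ \ \psi_i(\theta)\ge\tau_i^1\text{ if }e_i=1\}.$$

These sets are nonempty, closed and pairwise disjoint. Choose a point of $\mathcal A_e$ at which the set $I$ of tight constraints is largest. Then $|I|\le\nu$. Let $\mathcal C$ be the component of $\{\psi_i=\tau_i^{e_i}\text{ for all }i\in I\}$ that contains this point.

By maximality, all constraints outside $I$ are strict throughout $\mathcal C\cap\mathcal A_e$. So this intersection is both open and closed in $\mathcal C$, and $\mathcal C\subseteq\mathcal A_e$. The triple $(I,e|_I,\mathcal C)$ therefore determines $e$. There are at most $\sum_{j\le\nu}\binom mj2^j\mathcal N\le(2m+1)^\nu\mathcal N$ such triples. $\square$
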